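\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\Ms}{\mathcal{M}_\varsigma}

\title{Elementary Proofs of Weight Reallocation and Balancedness\\ in Bayesian Neural Network Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

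\begin{abstract}
Kobialka et al.\ (2026) prove two theorems about ReLU networks with Gaussian priors. On the minimum-norm manifold, the shares into which a neuron is split follow a Dirichlet distribution. Under the full posterior, the expected squared norms of adjacent layers are balanced. We give simpler, self-contained proofs of both. The first is read off from the area element of a graph, without auxiliary random variables. The second follows from one linear substitution and the inequality $1+x\le e^x$. It takes no derivative of the network or the loss, and it holds for every proper posterior. We also show that conditioning on shrinking Euclidean tubes gives the Dirichlet parameter $1/2$, which corrects a corollary of the original paper.
\end{abstract}

\section{INTRODUCTION}

The posterior of a Bayesian neural network (BNN) is rarely available in closed form, but the redundancy of its weights forces some exact structure on it. A ReLU neuron can be divided among several copies, and scale can be moved from one layer to the next, with no change in the represented function. \citet{kobialka} obtain one theorem from each operation: a Dirichlet law for the reallocation of a neuron (their Theorem~1, stated formally as their Theorem~3) and a balance identity between layers (their Theorem~2).

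Their first proof passes through Gaussian and $\chi^2$ variables. Their second combines a gradient identity of \citet{du} with Stein's identity, under regularity conditions that are left unspecified. None of these objects appears in the conclusions. \textit{Can the Dirichlet density be seen directly on the manifold? Does balancedness depend on gradients at all?}

\paragraph{Our Contributions} We reprove both theorems at full strength, using no result of the original paper. In particular, we
\begin{itemize}
\item obtain the Dirichlet law from a single area element (Theorem~\ref{th:simplex}, proved in Appendix~\ref{app:simplex});
\item obtain balancedness from a single change of variables, with no smoothness or moment assumption (Theorem~\ref{th:balance}, proved in Appendix~\ref{app:balance});
\item show that the first theorem also holds when the law on the manifold is defined through shrinking tubes (Corollary~\ref{cor:tube}).
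\end{itemize}
The proofs of the two theorems are independent of each other and of the corollaries.

\section{RELATED LITERATURE}

The only earlier proofs of the two theorems that we know are those of \citet{kobialka}, whose setting and notation we adopt.

\paragraph{Neuron Splitting} \citet{simsek} study the manifolds created by replicating neurons, and \citet{ruegamer} uses the Dirichlet law to analyze epistemic uncertainty. As in \citet{kobialka}, we start from the fact that the posterior is constant on a product of spherical orthants. The area computation that follows is classical. It is the one that identifies surface measure on such an orthant with the Jeffreys prior of the multinomial model \citep[see][]{kass}. The relation between thin tubes and surface measure is also classical \citep{weyl}. We prove the case we need, where the manifold has corners.

\paragraph{Rescaling Symmetries} \citet{du} show that gradient flow conserves differences of squared layer norms. \citet{wilson} observe that the prior over bias-free ReLU functions depends on the layerwise scales only through their product. \citet{portilheiro} integrate Gibbs measures over rescaling orbits. Their Jacobian involves the difference between in-degree and out-degree, as ours does.

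\paragraph{Statistical Mechanics} Our method for Theorem~\ref{th:balance} is borrowed from physics, where virial identities are commonly derived from scale transformations \citep[e.g.,][]{kleban}. The exponential identity in our proof is an instance of targeted free energy perturbation \citep{jarzynski}, and the step after it is the usual proof of Gibbs' inequality. Our contribution is to apply these devices to the balance theorem.

\section{OVERPARAMETRIZATION AND SYMMETRIES}

\paragraph{Setup and Notation} Let $\phi(t)=\max(t,0)$, $[M]=\{1,\dots,M\}$, and
\begin{equation}\label{eq:net}
f(\bx;\bw)=\bW_L\,\phi(\bW_{L-1}\,\phi(\cdots\phi(\bW_1\bx))),\qquad \bw=(\bW_1,\dots,\bW_L)\in\R^d .
\end{equation}
Layer $l$ has $d_l$ weights with independent $\mathcal N(0,\tau_l^2)$ priors. The likelihood $e^{-\mathcal L(\bw)}\in[0,\infty)$ is measurable and depends on $\bw$ only through the function $f(\cdot\,;\bw)$. We assume that the posterior is proper, that is,
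\begin{equation}\label{eq:post}
\pi(\bw)=\frac1Z\exp\Big(-\mathcal L(\bw)-\frac12\sum_{l=1}^LQ_l\Big),\qquad Q_l:=\tau_l^{-2}\|\bW_l\|_F^2,
\end{equation}
is a probability density for some $0<Z<\infty$.

The distribution $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ on the simplex $\Delta^{k-1}=\{\bm\rho\in\R^k_{\ge0}:\sum_m\rho_m=1\}$ has density proportional to $\prod_{m=1}^k\rho_m^{\alpha-1}$ with respect to $d\rho_1\cdots d\rho_{k-1}$. For $k=1$ it is the point mass at $1$.

\paragraph{Instructive Example} Replace a neuron whose incoming and outgoing weights form the vector $\bom^\ast$ by the two copies $\cos(t)\,\bom^\ast$ and $\sin(t)\,\bom^\ast$, where $0\le t\le\pi/2$. Since $\cos^2t+\sin^2t=1$, the output and the penalty stay fixed while the weights trace a quarter circle. In terms of the share $\rho=\cos^2t$, arc length is proportional to $d\rho/\sqrt{\rho(1-\rho)}$, which is the $\mathrm{Dirichlet}(\frac12,\frac12)$ density. Our proof of Theorem~\ref{th:simplex} is this computation for $k$ copies.

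\section{GENERAL RELU NETWORKS}

\subsection{Two-Layer ReLU Networks}

Let $f(\bx;\bw)=\sum_{m=1}^Mw_{2,m}\,\phi(\bw_{1,m}^\top\bx)$ with $\bx\in\R^p$, and write $\bom_m=(\bw_{1,m},w_{2,m})\in\R^{p+1}$ for neuron $m$. Fix a reference network $f^\ast$ that has positive likelihood and $M^\ast<M$ nonzero neurons $\bom^\ast_\varpi$, $\varpi\in[M^\ast]$. \citet{kobialka} take $f^\ast$ to be an identifiable minimum-norm interpolant with linearly independent features, which is a special case.

\begin{definition}[Reallocation manifold]
For a surjection $\varsigma:[M]\to[M^\ast]$, let $G_\varpi=\varsigma^{-1}(\varpi)$, $k_\varpi=|G_\varpi|$ and $\bm\rho^{(\varpi)}=(\rho_m)_{m\in G_\varpi}$. Set
\[
\Ms=\big\{\bw:\ \bom_m=\sqrt{\rho_m}\,\bom^\ast_{\varsigma(m)}\text{ for all }m,\ \ \bm\rho^{(\varpi)}\in\Delta^{k_\varpi-1}\text{ for all }\varpi\big\}.
\]
The \emph{posterior on $\Ms$}, denoted $\PP_\varsigma$, has density proportional to $\pi$ with respect to surface measure on $\Ms$.
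\end{definition}

These are the manifold and the law used in Theorem~3 of \citet{kobialka} and its proof.

\begin{theorem}[Reallocation]\label{th:simplex}
For every $\varsigma$, the network function and the penalty on $\Ms$ equal those of $f^\ast$. Under $\PP_\varsigma$, the vectors $\bm\rho^{(1)},\dots,\bm\rho^{(M^\ast)}$ are independent, and
\[
\bm\rho^{(\varpi)}\sim\mathrm{Dirichlet}\big(\tfrac12,\dots,\tfrac12\big)\qquad\text{for all }\varpi\in[M^\ast].
\]
\end{theorem}

\citet{kobialka} also consider a second way to restrict the posterior to the manifold. Let $\Ms^\varepsilon$ be the set of points within Euclidean distance $\varepsilon$ of $\Ms$, and let $\PP^\varepsilon_\varsigma$ be the posterior conditioned on this tube. Extend the coefficients continuously to a neighborhood of $\Ms$, for instance by $\rho_m=\|\bom_m\|^2/\sum_{j\in G_{\varsigma(m)}}\|\bom_j\|^2$. In the limit, the two constructions agree.

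\begin{corollary}\label{cor:tube}
If the likelihood is continuous, then $\PP_\varsigma^\varepsilon\to\PP_\varsigma$ weakly as $\varepsilon\downarrow0$. In particular, the coefficients converge in distribution to the law in Theorem~\ref{th:simplex}.
\end{corollary}

\begin{remark}\label{rem:cone}
Corollary~1 of \citet{kobialka}, restated for the weak limit by \citet[Section~3.2]{ruegamer}, gives the tube law the parameter $(p+1)/2$. By Corollary~\ref{cor:tube}, this value is incorrect for shrinking Euclidean tubes whenever $k_\varpi\ge2$. Their derivation gives neuron $m$ a cross-section proportional to $\|\bom_m\|^p$, which describes a cone around the reference direction and not a tube of fixed width. The parameter $(p+1)/2$ does arise if one conditions on the direction of each neuron and the total norm of each group (Appendix~\ref{app:cone}).
\end{remark}

The moment bounds of the original paper survive this correction.

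\begin{corollary}\label{cor:moments}
Let $w=\sqrt{\rho_m}\,w^\ast$ and $\tilde w=\sqrt{\rho_{m'}}\,\tilde w^\ast$ be scalar weights of distinct neurons $m,m'$, where $w^\ast,\tilde w^\ast$ are the corresponding weights of $f^\ast$. With $k=k_{\varsigma(m)}$, we have $|\E w|\le|w^\ast|k^{-1/2}$ under $\PP_\varsigma$. Moreover,
\[
|\operatorname{Cov}(w,\tilde w)|\le\frac{|w^\ast\tilde w^\ast|}{k(k-1)}\qquad\text{if }\varsigma(m)=\varsigma(m'),
\]
and the covariance is zero otherwise. If $k$ grows in proportion to $M$, these bounds are $O(M^{-1/2})$ and $O(M^{-2})$.
\end{corollary}

\subsection{Deeper Networks}

We now return to the network \eqref{eq:net} of any depth and to the full posterior $\pi$, which is the stationary distribution in \citet{kobialka}.

\begin{theorem}[Balancedness]\label{th:balance}
The quantity $\E_\pi[Q_l]-d_l\in(-\infty,\infty]$ is the same for all layers. Hence, if one layer has a finite second moment, all layers do, and
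\[
\tau_l^{-2}\,\E_\pi\big[\|\bW_l\|_F^2\big]-\tau_{l+1}^{-2}\,\E_\pi\big[\|\bW_{l+1}\|_F^2\big]=d_l-d_{l+1}\qquad\text{for all }l\in[L-1].
\]
\end{theorem}

The identity therefore holds whenever its left side is defined. This is always the case for a bounded likelihood, as in classification or Gaussian regression with fixed noise variance, because $\pi$ is then at most a constant times the prior density.

\begin{remark}
The proof uses only two disjoint groups of weights that can be rescaled inversely without changing the likelihood. Taking the incoming and the outgoing weights of one hidden unit gives the neuron-wise identity in Corollary~6 of \citet{kobialka}. This version allows biases with centered Gaussian priors, where the bias of the unit counts as an incoming weight.
\end{remark}

\section{DISCUSSION}

\paragraph{Comparison of the Proofs} After reducing Theorem~\ref{th:simplex} to a sphere, the original proof invokes three distributional facts: a normalized Gaussian vector is uniform on the sphere, squared Gaussians are $\chi^2_1$, and normalized independent $\chi_1^2$ variables are Dirichlet. The last fact is usually proved by a multivariate change of variables of its own. Equation~\eqref{eq:area} replaces all three.

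For Theorem~\ref{th:balance}, the original proof needs the gradient identity for a nonsmooth network, integrability of $\langle\bW_l,\nabla_{\bW_l}\mathcal L\rangle_F$, and integration by parts without boundary terms. Ours needs none of these, and it applies even when the intermediate Stein identity is false. For example, take $f(x)=w_2\phi(w_1x)$, standard normal priors, one observation $(x,y)=(1,0)$, and noise uniform on $[-1,1]$. Then $\nabla\mathcal L=0$ almost surely under $\pi$, so Stein's identity would give $\E_\pi[w_2^2]=1$. In fact $\E_\pi[w_2^2]<1$, since the likelihood truncates $w_2$ to $|w_2|\le1/w_1$ when $w_1>0$. Theorem~\ref{th:balance} still yields $\E_\pi[w_1^2]=\E_\pi[w_2^2]$.

\paragraph{Limitations} The original proofs are already short, so the gain lies mainly in the tools and hypotheses that are removed. Like the original statement, Theorem~\ref{th:simplex} concerns one fixed assignment. It does not say how much posterior mass lies near $\Ms$.

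\begin{thebibliography}{99}

\bibitem[Du et al.(2018)]{du}
S.~S. Du, W.~Hu, and J.~D. Lee.
Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced.
\emph{Advances in Neural Information Processing Systems} 31, 2018.

\bibitem[Jarzynski(2002)]{jarzynski}
C.~Jarzynski.
Targeted free energy perturbation.
\emph{Physical Review E}, 65:046122, 2002.

\bibitem[Kass(1989)]{kass}
R.~E. Kass.
The geometry of asymptotic inference.
\emph{Statistical Science}, 4(3):188--219, 1989.

\bibitem[Kleban(1979)]{kleban}
P.~Kleban.
Virial theorem and scale transformations.
\emph{American Journal of Physics}, 47:883, 1979.

\bibitem[Kobialka et al.(2026)]{kobialka}
J.~Kobialka, E.~Sommer, C.~Kolb, J.~Kwon, D.~Dold, and D.~R\"ugamer.
On the interplay of priors and overparametrization in Bayesian neural network posteriors.
\emph{AISTATS}, 2026. arXiv:2603.22030.

\bibitem[Portilheiro et al.(2026)]{portilheiro}
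V.~Portilheiro, S.~Liebana, A.~Saxe, and P.~Orbanz.
Renormalized entropy from symmetries: Simplicity bias and neural heat death.
arXiv:2611.27889, 2026.

\bibitem[R\"ugamer(2026)]{ruegamer}
D.~R\"ugamer.
On the epistemic uncertainty of overparametrized neural networks.
\emph{ICML}, 2026. arXiv:2605.25234.

\bibitem[Simsek et al.(2021)]{simsek}
B.~Simsek, F.~Ged, A.~Jacot, F.~Spadaro, C.~Hongler, W.~Gerstner, and J.~Brea.
Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances.
\emph{ICML}, 2021.

\bibitem[Weyl(1939)]{weyl}
H.~Weyl.
On the volume of tubes.
\emph{American Journal of Mathematics}, 61(2):461--472, 1939.

\bibitem[Wilson and Izmailov(2020)]{wilson}
A.~G. Wilson and P.~Izmailov.
Bayesian deep learning and a probabilistic perspective of generalization.
\emph{Advances in Neural Information Processing Systems} 33, 2020. arXiv:2002.08791.

\end{thebibliography}

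\appendix

\section{PROOFS OF THE THEOREMS}

\subsection{Proof of Theorem~\ref{th:simplex}}\label{app:simplex}

\begin{proof}
Multiplying a neuron by $\sqrt{\rho_m}$ multiplies both its output and its penalty by $\rho_m$. The $\rho_m$ sum to one in each group, so on $\Ms$ the function and the penalty are those of $f^\ast$. Thus $\pi$ is a positive constant there, and $\PP_\varsigma$ is normalized surface measure. As $\Ms$ is a Cartesian product of one factor per group, lying in orthogonal coordinate subspaces, this measure is a product and the groups are independent.

Consider one group, labeled $1,\dots,k$. The case $k=1$ is trivial. For $k\ge2$, its factor is the image of $\{\ba\in\R^k_{\ge0}:\|\ba\|=1\}$ under $\ba\mapsto(a_m\bom_\varpi^\ast)_m$, a map that multiplies all distances by $\|\bom^\ast_\varpi\|>0$ and so preserves normalized area. This orthant is the graph of $a_k=(1-\sum_{m<k}a_m^2)^{1/2}$. Away from the null set where some $a_m$ vanishes, we have $\partial a_k/\partial a_m=-a_m/a_k$. With $a_m=\sqrt{\rho_m}$, the area element of the graph is therefore
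\begin{equation}\label{eq:area}
\Big(1+\sum_{m<k}\frac{a_m^2}{a_k^2}\Big)^{1/2}da_1\cdots da_{k-1}
=\frac{da_1\cdots da_{k-1}}{a_k}
=\frac{d\rho_1\cdots d\rho_{k-1}}{2^{k-1}\sqrt{\rho_1\cdots\rho_k}} .
\end{equation}
Up to normalization, this is the $\mathrm{Dirichlet}(\frac12,\dots,\frac12)$ density.
\end{proof}

\subsection{Proof of Theorem~\ref{th:balance}}\label{app:balance}

\begin{proof}
Let $i,j$ be adjacent layers, in either order, and let $c>1$. Let $T$ multiply $\bW_i$ by $\sqrt c$ and divide $\bW_j$ by $\sqrt c$. By positive homogeneity of $\phi$, this leaves $f$ unchanged, so \eqref{eq:post} gives
\[
\pi(T\bw)\det T=\pi(\bw)\,e^{X/2},\qquad X:=(d_i-d_j)\log c-(c-1)Q_i+\frac{c-1}{c}\,Q_j .
\]
The left side integrates to one, hence $\E_\pi[e^{X/2}-1]=0$. The inequality $X\le2(e^{X/2}-1)$, divided by $c-1$, reads
\[
(d_i-d_j)\frac{\log c}{c-1}+\frac{Q_j}{c}\ \le\ Q_i+\frac{2(e^{X/2}-1)}{c-1}.
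\]
Both sides are bounded below, so we may take expectations, and the last term drops out. Letting $c\downarrow1$ then gives $d_i-d_j+\E_\pi[Q_j]\le\E_\pi[Q_i]$. Exchanging $i$ and $j$ gives the reverse inequality.
\end{proof}

\section{FURTHER PROOFS AND DERIVATIONS}

Throughout this section, $r_\varpi=\|\bom_\varpi^\ast\|$ and $\bu_\varpi=\bom_\varpi^\ast/r_\varpi$.

\subsection{Proof of Corollary~\ref{cor:tube}}

\begin{proof}
The density $\pi$ is continuous and equals a positive constant on the compact set $\Ms$. The ratio of its supremum to its infimum on $\Ms^\varepsilon$ thus tends to one, so it suffices to treat the uniform distribution on $\Ms^\varepsilon$.

Decompose $\bom_m=b_m\bu_{\varsigma(m)}+\bz_m$ with $\bz_m\perp\bu_{\varsigma(m)}$, and put $\bb^{(\varpi)}=(b_m)_{m\in G_\varpi}$. Then $\Ms$ is the part with all $b_m\ge0$ of the product of spheres $\mathcal S=\{\bz=0,\ \|\bb^{(\varpi)}\|=r_\varpi\text{ for all }\varpi\}$. The tube around $\mathcal S$ is
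\[
\mathcal S^\varepsilon=\Big\{\sum_\varpi\big(\|\bb^{(\varpi)}\|-r_\varpi\big)^2+\|\bz\|^2\le\varepsilon^2\Big\}.
\]
Let $r=\min_\varpi r_\varpi$, $\varepsilon<r/2$, and $\bm\theta^{(\varpi)}=\bb^{(\varpi)}/\|\bb^{(\varpi)}\|$. The condition defining $\mathcal S^\varepsilon$ does not involve $\bm\theta$. By polar coordinates, for a uniform point of $\mathcal S^\varepsilon$ the $\bm\theta^{(\varpi)}$ are independent and uniform on their unit spheres, whatever the value of $\varepsilon$. The nearest point of $\mathcal S$ has blocks $r_\varpi\bm\theta^{(\varpi)}$ and $\bz=0$. We have
\[
\mathcal S^\varepsilon\cap\{\min_m\theta_m\ge0\}\ \subseteq\ \Ms^\varepsilon\ \subseteq\ \mathcal S^\varepsilon\cap\{\min_m\theta_m\ge-2\varepsilon/r\}.
\]
The first inclusion holds because the nearest point then lies in $\Ms$. The second holds because $b_m\ge-\varepsilon$ and $\|\bb^{(\varpi)}\|\ge r/2$ on $\Ms^\varepsilon$.

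The left set fills a fraction $2^{-M}$ of $\mathcal S^\varepsilon$. Since the law of $\bm\theta$ does not depend on $\varepsilon$, the fraction filled by the right set decreases to $2^{-M}$ as $\varepsilon\downarrow0$. The uniform distributions on $\Ms^\varepsilon$ and on the left set therefore differ by $o(1)$ in total variation. Finally, a uniform point of the left set lies within $\varepsilon$ of its nearest point, whose law is normalized surface measure on $\Ms$, that is, $\PP_\varsigma$. This proves weak convergence. The claim about the coefficients follows from their continuity.
\end{proof}

\subsection{Derivation of Remark~\ref{rem:cone}}\label{app:cone}

Write $\bom_m=\sqrt{t_m}\,\bv_m$ with $\bv_m$ on the unit sphere of $\R^{p+1}$, so that $d\bom_m=\frac12t_m^{(p-1)/2}\,dt_m\,d\bv_m$. Within each group, substitute $t_m=s_\varpi\rho_m$ with $s_\varpi=\sum_{m\in G_\varpi}t_m$, which has Jacobian $s_\varpi^{k_\varpi-1}$. The joint posterior density of $(\bv,\mathbf s,\bm\rho)$ is then proportional to
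\[
\pi(\bw)\prod_{\varpi}s_\varpi^{k_\varpi(p+1)/2-1}\prod_m\rho_m^{(p+1)/2-1}.
\]
At $\bv_m=\bu_{\varsigma(m)}$ and $s_\varpi=r_\varpi^2$, the point $\bw$ lies in $\Ms$, where $\pi$ is constant. The resulting conditional density of $\bm\rho$ is a product of $\mathrm{Dirichlet}(\frac{p+1}2,\dots,\frac{p+1}2)$ densities. That two ways of conditioning on the same null set disagree is an instance of the Borel--Kolmogorov paradox.

\subsection{Proof of Corollary~\ref{cor:moments}}

\begin{proof}
By symmetry, $\E\sqrt{\rho_m}\le(\E\rho_m)^{1/2}=k^{-1/2}$. Different groups are independent by Theorem~\ref{th:simplex}. For two neurons of the same group, so that $k\ge2$, put $g(x)=\Gamma(x+\frac12)/\Gamma(x)$. The Dirichlet integral gives
\[
\operatorname{Cov}\big(\sqrt{\rho_m},\sqrt{\rho_{m'}}\big)=g(\tfrac12)^2\Big(\frac2k-\frac1{g(k/2)^2}\Big).
\]
The function $g$ is increasing because $\Gamma$ is log-convex, and $g(x)g(x+\frac12)=x$. Hence $g(\frac12)^2\le\frac12$ and $\frac{k-1}2\le g(\frac k2)^2\le\frac k2$. The covariance therefore lies in $[-\frac1{k(k-1)},0]$, and multiplying by $w^\ast\tilde w^\ast$ gives the claim.
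\end{proof}

\end{document}
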